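# A Parameter-Free Restarted Single-Loop Algorithm for Nonconvex-Concave Minimax Problems with Unknown Dual Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhang and Xu gave three parameter-free single-loop algorithms for smooth minimax problems. Their gradient complexities are $\mathcal O(\kappa^3\varepsilon^{-2})$, $\mathcal O(\varepsilon^{-4})$ and $\mathcal O(\varepsilon^{-3})$ in the nonconvex-strongly concave, nonconvex-concave and nonconvex-linear settings. We propose one restarted single-loop algorithm, PF-REM, whose only inputs are a starting point and the tolerances. On every nonconvex-concave problem it attains the optimal complexities $\mathcal O(\varepsilon^{-5/2})$ for game stationarity and $\mathcal O(\varepsilon^{-3})$ for optimization stationarity. It also adapts to the growth of the inner problem around its maximizers. Under growth of an unknown order $q\ge2$, the two bounds become $\mathcal O(\varepsilon^{-\min\{5/2,\,3-2/q\}})$ and $\mathcal O(\varepsilon^{-3+2/q})$, with no logarithmic factor. We prove that the second bound is optimal among deterministic methods for every $q$. As far as we know, these exponents are new even when all parameters are known: the first for $2<q<4$, and the second for all $q>2$.

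## 1 Introduction

This paper is concerned with the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{P}$$
where $\mathcal X$ is closed and convex, $\mathcal Y$ is compact and convex with diameter $D>0$, and $f$ is $L$-smooth and concave in $y$. Such models arise in robust learning, where $y$ reweights samples or tasks. We write $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$ and $\Delta=\Phi(x^0)-\inf_{\mathcal X}\Phi$. Two solution concepts are in use. Game stationarity (GS) asks for small first-order residuals in both variables. Optimization stationarity (OS) asks for a small gradient of the Moreau envelope of $\Phi$.

With known parameters, the worst-case complexity is settled. If $f$ is $\mu$-strongly concave in $y$ and $\kappa=L/\mu$, it has order $\sqrt\kappa L\Delta\varepsilon^{-2}$ [7, 15, 16]. For nonconvex-concave problems, multi-loop algorithms reach $\tilde{\mathcal O}(\varepsilon^{-5/2})$ for GS and $\tilde{\mathcal O}(\varepsilon^{-3})$ for OS [7, 9]. Pan, Zheng and Li [10] removed the logarithms with Tracked-FOAM and proved matching lower bounds. Zhang, Xu and So [15] obtained the same leading terms with the single-loop method MC-EGM.

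Less is known between these two settings. Suppose that $\Phi(x)-f(x,y)$ grows at least like the $q$-th power of the distance from $y$ to the set of maximizers. For concave functions, this corresponds to a Kurdyka–Łojasiewicz inequality with exponent $1-1/q$ [2]. The algorithms of [5, 18] exploit that inequality without needing concavity, and have complexity $\mathcal O(\varepsilon^{-4+4/q})$ when tuned to it.

Parameter-free methods for the strongly concave case include NeAda [12], TiAda [6], AGDA+ [17] and the line-search method of [8]. Yang, Zhang and Xu [13] proposed the backtracking algorithms PF-AGP-NSC, PF-AGP-NC and PF-AGP-NL. Their GS complexities are $\mathcal O(L^2\kappa^3\varepsilon^{-2})$, $\mathcal O(\log^2(L)L^4\varepsilon^{-4})$ and $\mathcal O(L^3\varepsilon^{-3})$. More recently, Ke, Mei and Zhang [4] gave a parameter-free multi-loop method for composite nonconvex-concave problems, with leading GS complexity $\mathcal O(L^{3/2}D^{1/2}\Delta\varepsilon^{-5/2})$. That bound does not improve under dual growth.

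### 1.1 Contributions

We propose the parameter-free restarted extragradient method with momentum (PF-REM). Let $\rho\le L$ be a weak convexity constant of $f(\cdot,y)$. Let $\omega(\delta)\le D$ be the largest distance from a $\delta$-optimal dual point to the set of maximizers. Up to absolute constants, the leading terms of the gradient complexity of PF-REM are
$$\text{GS: }\ \frac{L\Delta}{\varepsilon^2}\Big(1+\min\Big\{\sqrt{\frac{\rho D}{\varepsilon}},\frac{\rho\,\omega(\varepsilon^2/\rho)}{\varepsilon}\Big\}\Big),\qquad \text{OS: }\ \frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\rho\,\omega(\varepsilon^2/\rho)}{\varepsilon}\Big).\tag{1}$$
The algorithm knows none of $L,\rho,D,\Delta,\omega$, and it is not told the problem class. The bounds (1) have three consequences.

- They improve all three complexity bounds of [13]. They also replace the factor $L^{3/2}$ in the GS bounds of [4, 10, 15] by $L\sqrt\rho$.
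- They give the optimal OS complexity for nonconvex-concave problems without parameter knowledge.
- Under growth of order $q$, they lower the best exponents we know from $\min\{5/2,4-4/q\}$ to $\min\{5/2,3-2/q\}$ for GS, and from $\min\{3,4-4/q\}$ to $3-2/q$ for OS. We prove a matching OS lower bound.

| Problems | Algorithms | GS | OS | Parameter-free |
|---|---|---|---|---|
| Strongly concave | PF-AGP-NSC [13] | $\kappa^3\varepsilon^{-2}$ | – | Yes |
| | MC-EGM [15] | $\sqrt\kappa\varepsilon^{-2}$ | $\sqrt\kappa\varepsilon^{-2}$ | No |
| | **PF-REM** | $\sqrt\kappa\varepsilon^{-2}$ | $\sqrt\kappa\varepsilon^{-2}$ | Yes |
| Concave | PF-AGP-NC [13] | $\varepsilon^{-4}$ | – | Yes |
| | PF-AGP-NL [13] (linear only) | $\varepsilon^{-3}$ | – | Yes |
| | Ke et al. [4] | $\varepsilon^{-5/2}$ | – | Yes |
| | [10, 15] | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ | No |
| | **PF-REM** | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ | Yes |
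| Concave, growth $q$ | Li et al. [5] | $\varepsilon^{-4+4/q}$ | $\varepsilon^{-4+4/q}$ | No |
| | **PF-REM** | $\varepsilon^{-\min\{5/2,3-2/q\}}$ | $\varepsilon^{-3+2/q}$ | Yes |

*Table 1: Orders of gradient complexity.*

Unlike the three main algorithms of [13], PF-REM uses restarts, although only polylogarithmically many. Our optimality statements concern the leading terms as $\varepsilon\to0$. The results are theoretical, and the numerical constants are not optimized.

### 1.2 Organization

Section 2 presents the algorithm and analyzes it on general nonconvex-concave problems. Section 3 treats dual growth and proves the lower bounds. Section 4 concludes.

**Notation.** Norms are Euclidean. We write $u=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The projection onto $\mathcal Z$ is $\Pi$, and $\mathcal N_C$ denotes the normal cone of a set $C$. We set $\mathcal Y^*(x)=\arg\max_{y\in\mathcal Y}f(x,y)$. In bounds that display the problem data, $\mathcal O$ hides absolute constants only. The symbol $\tilde{\mathcal O}$ also hides logarithms.

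## 2 A parameter-free restarted single-loop algorithm for nonconvex-concave minimax problems

Fix $(x^0,y^0)\in\mathcal Z$ and tolerances $0<\varepsilon_y\le\varepsilon$. For parameters $p,\tau>0$ and a center $z$, define
$$F(x,y)=f(x,y)-\frac\tau2\|y-y^0\|^2,\qquad K(u;z)=F(u)+\frac p2\|x-z\|^2,\qquad T(u;z)=(\nabla_xK,-\nabla_yK)(u;z).$$
Each iterate $u_k$ carries a normal vector $n_k\in\mathcal N_{\mathcal Z}(u_k)$. Its residuals are given by $(r_k,-h_k)=T(u_k;z_k)+n_k$. Note that $h_k$ does not depend on $z_k$.

Algorithm 1 is a variant of MC-EGM [15]. From that paper we take the extragradient step with normal vectors and dual momentum, the fixed-center warm-up, and the use of a residual-based energy. The moving center appears earlier in [14]. Our center moves by steps of fixed length, and our damping parameter $\sigma$ may be far larger than the strong concavity modulus of $F$.

---

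**Algorithm 1** (one trial)

**Step 1:** Input $\bar x\in\mathcal X$, an integer $N$ and parameters $(\eta,p,\sigma,\tau)$. Set $\lambda=2^{-11}\eta\varepsilon\sqrt{\sigma/p}$, $z_0=\bar x$, $m_0=0$ and $k=0$. With $\bar u=(\bar x,y^0)$ and $w=\bar u-\eta T(\bar u;z_0)$, set $u_0=\Pi(w)$ and $n_0=(w-u_0)/\eta$.

**Step 2:**

**(a)** Call iteration $k$ *active* if $N\le k<2N$ and $p\|x_j-z_j\|>\varepsilon/2$ for all $N\le j\le k$. Otherwise call it *idle*. Set
$$(\sigma_k,z_{k+1})=\begin{cases}\big(\sigma,\ z_k+\lambda\frac{x_k-z_k}{\|x_k-z_k\|}\big)&\text{if $k$ is active},\\ (\tau/16,\ z_k)&\text{if $k$ is idle}.\end{cases}$$

**(b)** Compute
$$\begin{aligned}
\tilde u_k&=\Pi\big(u_k+\eta(-r_k,\,h_k+m_k)\big),\qquad w_k=u_k-\eta T(\tilde u_k;z_k)+\eta(0,m_k),\\
u_{k+1}&=\Pi(w_k),\qquad n_{k+1}=(w_k-u_{k+1})/\eta,\\
m_{k+1}&=m_k+\frac{\eta p}{8}h_{k+1}-\sqrt{p\sigma_k}\,(y_{k+1}-y_k).
\end{aligned}\tag{2}$$

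**Step 3:** Increase $k$ by one. If $k<3N$, go to Step 2. Otherwise return $u_{3N}$, the residual
$$(g_x,g_y)=(\nabla_xf,-\nabla_yf)(u_{3N})+n_{3N},$$
and the *gain* $f(\bar x,y_N)-f(u_{3N})$.

---

The parameters come from a logarithmic grid, as in restart schemes for convex minimization [11]. Giving every grid point the full budget would multiply the complexity by the size of the grid. Instead, the trials share their progress, as in [4, Algorithm 3], and we always run the grid point whose latest gain is largest. This greedy rule is known from bandits with decaying rewards [3].

---

**Algorithm 2** (PF-REM)

**Step 1:** Input $(x^0,y^0)$, $\varepsilon$ and $\varepsilon_y$. Set $t=1$.

**Step 2:** Set $N=2^t$ and $\bar x=x^0$. The *candidates* are the $M=8t^3(2t+1)$ tuples $(\eta,p,\sigma,\tau)$ of powers of two such that
$$2^{-t}\le\eta\le2^t,\qquad \eta p,\ \eta\sigma,\ \eta\tau\in[2^{-2t},2^{-1}].$$
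Give each candidate the score $+\infty$.

**Step 3:** Repeat the following $2M$ times.

**(a)** Run Algorithm 1 from $\bar x$ with a candidate of largest score.

**(b)** If $\|g_x\|\le\varepsilon$ and $\|g_y\|\le\varepsilon_y$, **stop** and output $u_{3N}$.

**(c)** Replace the candidate's score by the gain if $\|g_y\|\le\varepsilon_y$, and by $0$ otherwise. If the new score is positive, set $\bar x=x_{3N}$.

**Step 4:** Increase $t$ by one and go to Step 2.

---

### 2.1 Complexity analysis

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz on $\mathcal Z$, each $f(x,\cdot)$ is concave, and $\inf_{\mathcal X}\Phi>-\infty$.

We let $\rho\in(0,L]$ be any number such that every $f(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal X$. The choice $\rho=L$ is always valid.

**Definition 1.** A point $u\in\mathcal Z$ is *$(\varepsilon,\varepsilon_y)$-stationary* if
$$\operatorname{dist}(0,\nabla_xf(u)+\mathcal N_{\mathcal X}(x))\le\varepsilon,\qquad\operatorname{dist}(0,-\nabla_yf(u)+\mathcal N_{\mathcal Y}(y))\le\varepsilon_y.$$
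It is *$\varepsilon$-GS* if this holds with $\varepsilon_y=\varepsilon$. A point $x$ is *$\varepsilon$-OS* if $\|\nabla\Phi_{1/(2L)}(x)\|\le\varepsilon$, where $\Phi_{1/(2L)}(x)=\min_{x'\in\mathcal X}\{\Phi(x')+L\|x'-x\|^2\}$.

Projections are nonexpansive, so at an $\varepsilon$-GS point the stationarity gap of [13] has norm at most $\sqrt2\varepsilon$ for all stepsizes.

**Definition 2.** The *dual modulus* of (P) is
$$\omega(\delta)=\sup\{\operatorname{dist}(y,\mathcal Y^*(x)):(x,y)\in\mathcal Z,\ \Phi(x)-f(x,y)\le\delta\}.$$
It is nondecreasing and at most $D$.

In Lemmas 1–5 we suppose that Assumption 1 holds and that
$$p\ge2\rho,\qquad\eta\max\{L,p\}\le\tfrac1{10},\qquad\tau/16\le\sigma\le2^{-12}p.\tag{3}$$
We write $\alpha=\eta p$, and $s$ denotes either $\sigma$ or $\tau/16$. Under (3), $T(\cdot;z)$ is Lipschitz with constant $L+p\le1/(5\eta)$.

A *state* is a tuple $(u,n,m,z)$ with $u\in\mathcal Z$ and $n\in\mathcal N_{\mathcal Z}(u)$. Its residuals are $(r,-h)=T(u;z)+n$. We omit $z$ when it is fixed. For all $(x',y')\in\mathcal Z$,
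$$\begin{aligned}K(x',y)&\ge K(u)+\langle r,x'-x\rangle+\tfrac p4\|x'-x\|^2,\\ K(x,y')&\le K(u)+\langle h,y'-y\rangle-\tfrac\tau2\|y'-y\|^2.\end{aligned}\tag{4}$$
Let $V(z)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}K(x,y;z)$, with minimizer $x^*(z)$. Let $\varphi(y;z)=\min_{x\in\mathcal X}K(x,y;z)$, so that $\varphi\le V$. For a state, put $v=y+m/\sqrt{ps}$ and define
$$\begin{aligned}J&=\|r\|^2+\|h+m\|^2+\|m\|^2,& H&=V-K(u)+\tfrac2pJ,\\ R_s&=\max_{y'\in\mathcal Y}\big\{\varphi(y')-\tfrac s2\|y'-v\|^2\big\}+\tfrac s2\|y-v\|^2,\qquad& E_s&=H+V-R_s.\end{aligned}$$
The maximum in $R_s$ is a doubly regularized value function like the one in [18]. Here its quadratic term appears only in the analysis, so it does not bias the iterates.

**Lemma 1.** *Every state satisfies $\frac34H\le E_s\le2H$ and*
$$H\ge V-\varphi(y)+\tfrac2p\|m\|^2,\qquad pH\ge\|r\|^2+\|h\|^2,\qquad K(u)\le V+H,\qquad H\ge\tfrac p8\|x-x^*(z)\|^2.$$

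*Proof.* Minimizing the first line of (4) gives $\varphi(y)\ge K(u)-\|r\|^2/p$. Hence
$$H\ge V-\varphi(y)+\tfrac1p\big(\|r\|^2+2\|h+m\|^2+2\|m\|^2\big).$$
These two inequalities imply the first three displayed claims. The fourth follows from
$$V\ge K(x^*,y)\ge K(u)-\tfrac2p\|r\|^2+\tfrac p8\|x-x^*\|^2.$$
Finally, $\frac s2\|y-v\|^2=\|m\|^2/(2p)$, so $\varphi(y)\le R_s\le V+\|m\|^2/(2p)$. Thus $-H/4\le V-R_s\le H$. ∎

In the next two lemmas, the superscript $+$ marks the state obtained from one update (2) with $\sigma_k=s$ and the center unchanged. We set
$$a=\eta\sqrt{ps}\le\frac\alpha{64},\qquad\Gamma=\|(r^+-r,\,h^+-h)\|,\qquad S=\|r^+\|^2+\|h^+\|^2+\|m\|^2+\Gamma^2.$$

**Lemma 2.** *We have $H^+\le H-4aS/p$, $J^+\le4S$ and $\|y^+-y\|\le\frac32\eta\sqrt S$.*

*Proof.* Write $G=(r,-h)$, $\bar m=(0,m)$ and $e=T(\tilde u)-T(u^+)$. By (2),
$$u^+=u-\eta(G^+-\bar m+e),\qquad\tilde u=\Pi\big(u-\eta(G-\bar m)\big).$$
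Since $\Pi(u^+)=u^+$, we have $\|\tilde u-u^+\|\le\eta(\Gamma+\|e\|)$. Lipschitz continuity gives $\|e\|\le(\Gamma+\|e\|)/5$, that is, $\|e\|\le\Gamma/4$. Put
$$\xi=(x-x^+)/\eta=r^++e_x,\qquad\zeta=(y^+-y)/\eta=h^++m-e_y.$$

Applying (4) at both states gives $\langle G^+-G,u^+-u\rangle\ge\frac p2\|x^+-x\|^2$. Equivalently, $2\langle G^+-G,G^+-\bar m+e\rangle\le-\alpha\|\xi\|^2$. Therefore
$$\|G^+-\bar m\|^2-\|G-\bar m\|^2\le-\alpha\|\xi\|^2-\tfrac12\Gamma^2.\tag{5}$$
Next, bound $K(x^+,y)$ from below and above by (4). Since $\|r-\xi\|\le\frac54\Gamma$, Young's inequality yields
$$\begin{aligned}p\big(K(u)-K(u^+)\big)&\le\alpha\langle r,\xi\rangle-\alpha\langle h^+,\zeta\rangle\\&\le\alpha\big(\tfrac54\|\xi\|^2-\tfrac{15}{16}\|h^+\|^2-\langle h^+,m\rangle+\tfrac{29}{16}\Gamma^2\big).\end{aligned}\tag{6}$$
Let $I_1$ be the left side of (6) plus twice the left side of (5). Using $\|r^+\|^2\le\frac32\|\xi\|^2+\frac3{16}\Gamma^2$ and $\alpha\le\frac1{10}$, we get
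$$I_1\le-\tfrac\alpha2\|r^+\|^2-\tfrac{15\alpha}{16}\|h^+\|^2-\alpha\langle h^+,m\rangle-\tfrac45\Gamma^2.\tag{7}$$

The momentum changes by $m^+-m=\frac\alpha8h^+-a\zeta$. We have $p(H^+-H)=I_1+I_2$, where
$$\begin{aligned}I_2&=4\langle m^+-m,h^++2m\rangle+4\|m^+-m\|^2\\&\le\big(\tfrac\alpha2+\tfrac{\alpha^2}8\big)\|h^+\|^2+\alpha\langle h^+,m\rangle-4a\langle\zeta,h^++2m\rangle+8a^2\|\zeta\|^2.\end{aligned}$$
Let $b=\|h^+\|+\Gamma/4$. Then $\|\zeta-m\|\le b$ and $b^2\le\frac{17}{16}(\|h^+\|^2+\Gamma^2)$. Moreover,
$$\langle\zeta,h^++2m\rangle\ge2\|m\|^2-3b\|m\|-b^2\ge\tfrac54\|m\|^2-4b^2,\qquad 8a^2\|\zeta\|^2\le a(\|m\|^2+b^2).$$
It follows that
$$I_2\le\tfrac{41\alpha}{80}\|h^+\|^2+\alpha\langle h^+,m\rangle-4a\|m\|^2+19a(\|h^+\|^2+\Gamma^2).\tag{8}$$
The inner products in (7) and (8) cancel. Since $a\le\alpha/64\le1/640$, every remaining coefficient of the sum is at most $-4a$. This proves the first claim.

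The Cauchy–Schwarz inequality gives $\|\zeta\|\le\frac32\sqrt S$, which is the third claim. It implies $\|m^+-m\|\le\sqrt S/50$. Hence $\sqrt{J^+}\le\sqrt{3S}+\sqrt2\|m^+-m\|\le2\sqrt S$. ∎

We now obtain a contraction without requiring $s$-strong concavity. For results in this spirit on momentum methods in convex minimization, see [1]. Define the nondecreasing function
$$\psi(\gamma)=\sup\Big\{\max_{y'\in\mathcal Y}F(x,y')-F(u):\ u\in\mathcal Z,\ \operatorname{dist}(0,-\nabla_yF(u)+\mathcal N_{\mathcal Y}(y))\le\gamma\Big\}.$$
By (4), $\psi(\gamma)\le\gamma^2/(2\tau)$.

**Lemma 3.** *If $E_s\le B$ and $\psi(\sqrt{3sB})\le B/8$, then $E_s^+\le(1-a/32)B$. For $s=\tau/16$, the condition on $\psi$ holds for every $B\ge0$.*

*Proof.* The function $K(x',y')-\frac s2\|y'-v\|^2$ is strongly convex and strongly concave. Let $(\hat x,\hat y)$ be its saddle point on $\mathcal Z$. Then $\hat y$ attains the maximum in $R_s$, and
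$$\varphi(\hat y)=K(\hat x,\hat y),\qquad s(\hat y-v)\in\nabla_yF(\hat x,\hat y)-\mathcal N_{\mathcal Y}(\hat y).$$
Comparing $\hat y$ with $y$ and using Lemma 1 gives
$$\tfrac s2\|\hat y-v\|^2\le V-\varphi(y)+\tfrac1{2p}\|m\|^2\le H\le\tfrac43B.$$
Thus $s\|\hat y-v\|\le\sqrt{3sB}$, and
$$V-\varphi(\hat y)\le\max_{y'\in\mathcal Y}K(\hat x,y')-K(\hat x,\hat y)\le\psi(\sqrt{3sB})\le B/8.\tag{9}$$

The momentum update is equivalent to $s(v^+-v)=\frac a8h^+$. Insert $\hat y$ into the maximum defining $R_s^+$ and expand the squares:
$$\begin{aligned}R_s^+-R_s&\ge s\langle v^+-v,\hat y-y^+\rangle-s\langle v-y,y^+-y\rangle+\tfrac s2\|y^+-y\|^2\\&\ge\tfrac a8\langle h^+,\hat y-y^+\rangle-\tfrac{3a}{2p}S.\end{aligned}$$
The last step uses $\|m\|\le\sqrt S$ and Lemma 2. By (4), (9) and $J^+\le4S$,
$$\langle h^+,\hat y-y^+\rangle\ge K(x^+,\hat y)-K(u^+)\ge\varphi(\hat y)-K(u^+)\ge H^+-\tfrac8pS-\tfrac B8.$$
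Combining these bounds with Lemma 2, we find
$$E_s^+-E_s\le-\tfrac a8H^++\tfrac a{64}B+\big(\tfrac52-4\big)\tfrac apS\le-\tfrac a{16}E_s^++\tfrac a{64}B.$$
Hence $E_s^+\le\frac{1+a/64}{1+a/16}B\le(1-a/32)B$. If $s=\tau/16$, then $\psi(\sqrt{3sB})\le3B/32$. ∎

The next lemma bounds the effect of moving the center.

**Lemma 4.** *For fixed $(u,n,m)$, the function $z\mapsto\sqrt{E_s}$ is $\sqrt{3p}$-Lipschitz.*

*Proof.* The function $V(z)-\frac p2\|z\|^2$ is an infimum of affine functions, so it is concave. The function
$$K(x',y';z)+\tfrac p2\|z\|^2=F(x',y')+\tfrac p4\|x'\|^2+p\|z-x'/2\|^2$$
is jointly convex in $(x',z)$. Thus $\varphi(y';z)+\frac p2\|z\|^2$ is convex in $z$, and so is $R_s+\frac p2\|z\|^2$. Both $K(u;z)-\frac p2\|z\|^2$ and $\frac2pJ-2p\|z\|^2$ are affine in $z$.

Since $E_s=2V-R_s-K+\frac2pJ$, the function $E_s-3p\|z\|^2$ is finite and concave. For each $z$ there is therefore a vector $g$ with
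$$0\le E_s(z')\le E_s(z)+\langle g,z'-z\rangle+3p\|z'-z\|^2\quad\text{for all }z'.$$
Minimizing the right side shows that $\|g\|^2\le12pE_s(z)$. The right side is then at most $(\sqrt{E_s(z)}+\sqrt{3p}\|z'-z\|)^2$. ∎

From now on, let $B=\varepsilon^2/(256p)$ and $a_0=\eta\sqrt{p\tau}/4$. We call a tuple $(\eta,p,\sigma,\tau)$ *admissible* if it satisfies (3) and
$$\tau D\le\varepsilon_y/2,\qquad\psi(\sqrt{3\sigma B})\le B/8.$$

**Lemma 5.** *Run Algorithm 1 with an admissible tuple from a point with $\Phi(\bar x)-\inf_{\mathcal X}\Phi\le\bar\Delta$. Suppose that*
$$N\ge\frac{32}{a_0}\log\frac{2^{17}(p^2D^2+p\bar\Delta+\varepsilon^2)}{\alpha^2\varepsilon_y^2}.\tag{10}$$
*Then $\|g_y\|\le\varepsilon_y$. Moreover, either $\|g_x\|\le\varepsilon$ or the gain is at least $N\lambda\varepsilon/16-D\varepsilon_y$.*

*Proof.* **Initial state.** Let $u^*$ be the saddle point of $K(\cdot;\bar x)$. Since $V(\bar x)\le\Phi(\bar x)$, we have $\frac p2\|x^*(\bar x)-\bar x\|^2\le\bar\Delta+\tau D^2/2$. So $\|\bar u-u^*\|^2\le2D^2+2\bar\Delta/p$.

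The map $u\mapsto\Pi(u-\eta T(u))$ is $\frac65$-Lipschitz and fixes $u^*$. Hence $\|u_0-\bar u\|\le\frac{11}5\|\bar u-u^*\|$, and
$$\|(r_0,h_0)\|=\big\|T(u_0)-T(\bar u)+(\bar u-u_0)/\eta\big\|\le\tfrac3\eta\|\bar u-u^*\|.$$
By (4), $V-K(u_0)\le D\|h_0\|$. Consequently,
$$H_0\le pD^2+\tfrac3p\|(r_0,h_0)\|^2\le\bar H:=55\alpha^{-2}(pD^2+\bar\Delta+\varepsilon^2/p).$$

**Idle iterations.** By Lemma 3, each idle iteration multiplies $E_{\tau/16}$ by at most $1-a_0/32$. Suppose that at least $N$ consecutive idle iterations start from a state with $H\le\bar H$. By Lemma 1 and (10), they end in a state with
$$H\le\tfrac83e^{-a_0N/32}\bar H\le\frac{\varepsilon_y^2}{512p}\le\frac B2.\tag{11}$$
In particular, $H_N\le B/2$, so $E_\sigma\le B$ at state $N$.

**Active iterations.** Let $j\in[N,2N]$ be the first idle index that is at least $N$, and let $a=\eta\sqrt{p\sigma}$. The definition of $\lambda$ gives $\sqrt{3p}\,\lambda\le a\sqrt B/64$. If $E_\sigma\le B$ before an active iteration, then by Lemmas 3 and 4 the next state satisfies
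$$\sqrt{E_\sigma}\le(1-a/64)\sqrt B+\sqrt{3p}\,\lambda\le\sqrt B.$$
By induction and Lemma 1, for $N\le k\le j$,
$$H_k\le\tfrac43B,\qquad p\|x_k-x^*(z_k)\|\le\sqrt{8pH_k}\le\varepsilon/4.\tag{12}$$
For active $k$, use $x^*(z_k)$ in the minimum defining $V(z_{k+1})$. This gives
$$\begin{aligned}V(z_{k+1})-V(z_k)&\le-p\langle x^*(z_k)-z_k,z_{k+1}-z_k\rangle+\tfrac p2\lambda^2\\&\le-\lambda\big(\tfrac\varepsilon2-\tfrac\varepsilon4\big)+\tfrac p2\lambda^2\le-\tfrac{\lambda\varepsilon}8.\end{aligned}\tag{13}$$

**Output.** At least $N$ idle iterations follow state $j$, and $H_j\le\bar H$. So $H_{3N}$ satisfies (11). By Lemma 1,
$$\|g_y\|\le\|h_{3N}\|+\tau D\le\varepsilon_y.$$
If $j<2N$, then $p\|x_j-z_j\|\le\varepsilon/2$. Lemma 1, (11) and (12) then give
$$\|g_x\|\le\|r_{3N}\|+p\|x_{3N}-x^*(z_j)\|+p\|x^*(z_j)-z_j\|\le\tfrac{1+\sqrt8}{16}\varepsilon+\tfrac34\varepsilon\le\varepsilon.$$
If $j=2N$, there were $N$ active iterations. By Lemma 1,
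$$f(\bar x,y_N)\ge\varphi(y_N;\bar x)\ge V(\bar x)-\tfrac B2,\qquad f(u_{3N})\le V(z_{2N})+\tfrac B2+\tfrac\tau2D^2.$$
By (13), the gain is at least $N\lambda\varepsilon/8-B-D\varepsilon_y$. Finally, (10) implies $Na\ge Na_0\ge128$, so $N\lambda\varepsilon/16=NaB/128\ge B$. ∎

We next find an admissible tuple with a long step $\lambda$. Put
$$\chi=1+\min\Big\{\sqrt{\frac{\rho D}{\varepsilon_y}},\ \frac{\rho\,\omega(\varepsilon^2/\rho)}{\varepsilon}\Big\}.$$

**Lemma 6.** *Under Assumption 1, there is an admissible tuple of powers of two with $\eta=\Theta(1/L)$, $p=\Theta(\rho)$ and*
$$\frac1{\lambda\varepsilon}=\mathcal O\Big(\frac{L\chi}{\varepsilon^2}\Big),\qquad\frac1{a_0}=\mathcal O\Big(\frac L\rho+\frac{LD}\varepsilon+L\sqrt{\frac D{\rho\varepsilon_y}}\Big).$$

*Proof.* Let $[c]$ denote the largest power of two not exceeding $c$. Take $\eta=[1/(40L)]$ and the power of two $p\in[2\rho,4\rho)$. Since $1/(\lambda\varepsilon)=2^{11}\sqrt{p/\sigma}/(\eta\varepsilon^2)$, it suffices to give one choice of $(\sigma,\tau)$ for each term of the minimum in $\chi$.

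For the first term, take $\tau=[\min\{\varepsilon_y/(2D),2^{-12}p\}]$ and $\sigma=\tau/16$. This tuple is admissible by Lemma 3, and $p/\sigma=\mathcal O(1+\rho D/\varepsilon_y)$.

For the second term, let $\delta=\varepsilon^2/\rho$ and $\bar\omega=\omega(\delta)\le D$. With the convention $B/0=\infty$, take
$$\sigma=\Big[\min\Big\{\frac B{768\bar\omega^2},2^{-12}p\Big\}\Big],\qquad\tau=\Big[\min\Big\{\frac{\varepsilon_y}{2D},\frac B{768D^2},2^{-12}p\Big\}\Big]\le\sigma.$$
Then $p/\sigma=\mathcal O(1+\rho^2\bar\omega^2/\varepsilon^2)$. Only the condition on $\psi$ needs checking.

Let $(x,y)$ have dual residual at most $\sqrt{3\sigma B}$ for $F$. Its dual residual for $f$ is at most $\gamma=\sqrt{3\sigma B}+\tau D$, and
$$\gamma\bar\omega\le\tfrac B{16}+\tfrac B{768}<\delta.$$
Let $y^*$ be the projection of $y$ onto $\mathcal Y^*(x)$, and let $d=\Phi(x)-f(x,y)$. Concavity gives $d\le\gamma\|y-y^*\|$.

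Suppose that $d>\delta$. The point $y^*+\frac\delta d(y-y^*)$ is $\delta$-optimal by concavity, and its projection onto $\mathcal Y^*(x)$ is $y^*$. Thus $\frac\delta d\|y-y^*\|\le\bar\omega$. This gives $d\le\gamma\bar\omega d/\delta<d$, a contradiction.

Hence $d\le\delta$, so $\|y-y^*\|\le\bar\omega$ and $d\le\gamma\bar\omega$. It follows that
$$\max_{y'\in\mathcal Y}F(x,y')-F(x,y)\le d+\tfrac\tau2D^2\le B/8.$$
For both choices, the bound on $1/a_0$ follows by substituting $\tau$. ∎

The main result now follows by comparing all candidates with this tuple.

**Theorem 1.** *Suppose that Assumption 1 holds and $0<\varepsilon_y\le\varepsilon$. Define*
$$A=\frac{LD\varepsilon_y\chi}{\varepsilon^2}+\frac{LD}\varepsilon+L\sqrt{\frac D{\rho\varepsilon_y}}+\frac L\rho+L+\frac1L,$$
$$\Lambda=\log\Big(2+L+\frac1L+\frac L\rho+\frac{LD+\sqrt{L\Delta}+\varepsilon}{\varepsilon_y}\Big).$$
*Then PF-REM stops at an $(\varepsilon,\varepsilon_y)$-stationary point after $\mathcal O(\Lambda^5)$ trials. The total number of gradient evaluations, function evaluations and projections is*
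$$\mathcal O\Big(\frac{L\Delta}{\varepsilon^2}\,\chi+A\Lambda^5\Big).$$

*Proof.* For every candidate, $n_{3N}\in\mathcal N_{\mathcal Z}(u_{3N})$. So any output is $(\varepsilon,\varepsilon_y)$-stationary.

Fix the tuple of Lemma 6. The symbols $\eta,p,\tau,\lambda,a_0$ below refer to it. Suppose that round $t$ is completed without stopping, and that

1. $N\ge\max\{\eta,1/\eta\}$;
2. (10) holds with $\bar\Delta=\Delta+2MD\varepsilon_y$;
3. $N\lambda\varepsilon\ge96D\varepsilon_y$.

Condition 2 gives $\eta\tau/16\ge a_0^2\ge N^{-2}$. Together with condition 1 and (3), this shows that the fixed tuple is a candidate in round $t$.

Consider a trial with any candidate. If its score is positive, then $\|g_y\|\le\varepsilon_y$, so concavity gives $\Phi(x_{3N})\le f(u_{3N})+D\varepsilon_y$. Also $f(\bar x,y_N)\le\Phi(\bar x)$. If the score is not positive, $\bar x$ is unchanged. In both cases,
$$\Phi(\bar x_{\rm new})\le\Phi(\bar x)-\max\{\text{score},0\}+D\varepsilon_y.\tag{14}$$
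In particular, $\Phi(\bar x)-\inf_{\mathcal X}\Phi\le\bar\Delta$ throughout the round.

By Lemma 5, the score of the fixed tuple never falls below $\theta=N\lambda\varepsilon/16-D\varepsilon_y>0$. A candidate that receives a score below $\theta$ is therefore not chosen again in this round. Thus at least $M$ of the $2M$ trials receive a score of at least $\theta$. Summing (14) and using condition 3,
$$\Delta\ge M\theta-2MD\varepsilon_y\ge MN\lambda\varepsilon/32.\tag{15}$$

The logarithm in condition 2 is $\mathcal O(\Lambda+\log t)$, and $\log A=\mathcal O(\Lambda)$. By Lemma 6, conditions 1–3 therefore hold for all $t\ge t_1$, for some $t_1$ with $2^{t_1}=\mathcal O(A\Lambda)$. Let $t_2$ be the first round in which $MN\lambda\varepsilon>32\Delta$. By (15), the algorithm stops no later than round $\max\{t_1,t_2\}=\mathcal O(\Lambda)$. Round $t$ has $\mathcal O(t^4)$ trials, which gives the bound on the number of trials.

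Each round costs $\mathcal O(MN)$ operations. From one round to the next, $MN$ grows by a factor between $2$ and $32$. The total cost is therefore
$$\mathcal O\Big(t_1^42^{t_1}+\frac\Delta{\lambda\varepsilon}\Big),$$
and Lemma 6 completes the proof. ∎

To pass to optimization stationarity, we use a standard estimate.

**Lemma 7.** *Let $\Phi$ be $\ell$-weakly convex on $\mathcal X$, let $x\in\mathcal X$, and let $\delta,\gamma\ge0$. Suppose that*
$$\Phi(x')\ge\Phi(x)-\delta-\gamma\|x'-x\|-\tfrac\ell2\|x'-x\|^2\quad\text{for all }x'\in\mathcal X.$$
*Then $\|\nabla\Phi_{1/(2\ell)}(x)\|\le2\gamma+2\sqrt{\ell\delta}$.*

*Proof.* Let $x'$ attain the minimum in $\Phi_{1/(2\ell)}(x)$, and let $d=\|x'-x\|$. The gradient has norm $2\ell d$. Strong convexity of the proximal problem gives $\Phi(x)\ge\Phi(x')+\frac32\ell d^2$. Hence $\ell d^2\le\delta+\gamma d$, so $d\le\gamma/\ell+\sqrt{\delta/\ell}$. ∎

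**Corollary 1.** *Suppose that Assumption 1 holds. With tolerances $(\varepsilon,\varepsilon)$, PF-REM returns an $\varepsilon$-GS point. With tolerances $(\varepsilon/4,\varepsilon^3/16)$, it returns an $\varepsilon$-OS point whenever $\varepsilon\le\min\{1,1/(LD)\}$. In each case, the complexity is at most an absolute constant times the corresponding expression in (1), plus a term that is $\tilde{\mathcal O}(\varepsilon^{-3/2})$ for fixed problem data.*

*Proof.* At an $(\varepsilon/4,\varepsilon^3/16)$-stationary point $(x,y)$, every $x'\in\mathcal X$ satisfies
$$\Phi(x')\ge f(x',y)\ge\Phi(x)-\tfrac{D\varepsilon^3}{16}-\tfrac\varepsilon4\|x'-x\|-\tfrac L2\|x'-x\|^2.$$
Lemma 7 bounds the envelope gradient by $\frac\varepsilon2(1+\sqrt{LD\varepsilon})\le\varepsilon$. For both pairs of tolerances, $A=\mathcal O(\varepsilon^{-3/2})$ for fixed data. Now apply Theorem 1 and the monotonicity of $\omega$. ∎

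**Remark 1.** Since $\omega\le D$, every nonconvex-concave problem, and in particular every nonconvex-linear one, is solved with leading complexity $\mathcal O(L\sqrt{\rho D}\,\Delta\varepsilon^{-5/2})$ for GS and $\mathcal O(L\rho D\Delta\varepsilon^{-3})$ for OS. For $\rho=L$, these bounds match the lower bounds of [10].

## 3 Nonconvex-concave minimax problems with dual growth

We now apply the same algorithm, without any change, under the following condition.

**Assumption 2.** There are $q\ge2$ and $\nu>0$ such that $\Phi(x)-f(x,y)\ge\nu\operatorname{dist}(y,\mathcal Y^*(x))^q$ on $\mathcal Z$.

Strong concavity gives $q=2$ and $\nu=\mu/2$. A function linear in $y$ also has $q=2$ if $\mathcal Y$ is a ball and $\|\nabla_yf\|$ is bounded away from zero. Subtracting a penalty $\|y\|^q$ from a concave function gives growth of order $q$. The assumption does not require the maximizer to be unique.

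### 3.1 Complexity analysis

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Run PF-REM with the tolerances of Corollary 1. Up to an additive term $\tilde{\mathcal O}(\varepsilon^{-3/2})$, it finds an $\varepsilon$-OS point with complexity*
$$\mathcal O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\rho^{1-1/q}\Delta}{\nu^{1/q}\varepsilon^{3-2/q}}\Big),$$
*and an $\varepsilon$-GS point with complexity*
$$\mathcal O\Big(\frac{L\Delta}{\varepsilon^2}+\min\Big\{\frac{L\sqrt{\rho D}\,\Delta}{\varepsilon^{5/2}},\ \frac{L\rho^{1-1/q}\Delta}{\nu^{1/q}\varepsilon^{3-2/q}}\Big\}\Big).$$

*Proof.* Assumption 2 gives $\omega(\delta)\le(\delta/\nu)^{1/q}$. Substitute this bound in Corollary 1. ∎

**Remark 2.** The proof uses Assumption 2 only at points with $\Phi(x)-f(x,y)\le\varepsilon^2/\rho$. For $q=2$, $\nu=\mu/2$ and $\mu\le L$, both bounds are $\mathcal O(\sqrt\kappa L\Delta\varepsilon^{-2})$. Thus concavity and quadratic growth suffice for the optimal strongly concave rate.

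### 3.2 Lower bounds

We use the oracle model of [10]. A deterministic algorithm knows $\mathcal X$ and $\mathcal Y$, starts at $0\in\mathcal Z$, and receives $f$ and $\nabla f$ at feasible query points. Let $\mathcal F(L,D,\Delta)$ be the class of problems, in any dimension, that satisfy Assumption 1 and have dual diameter at most $D$ and initial gap at most $\Delta$.

Theorems 3.1 and 3.2 of [10] imply the following worst-case bounds for every such algorithm on $\mathcal F(L,D,\Delta)$.

- If $\varepsilon^2<8L\Delta/3$, it needs $\Omega(L^2D\Delta\varepsilon^{-3})$ queries to reach an $\varepsilon$-OS point.
- For every $\varepsilon>0$, it needs $\Omega(L^{3/2}D^{1/2}\Delta\varepsilon^{-5/2})$ queries to reach an $\varepsilon$-GS point.

We transfer these bounds to the subclass $\mathcal F_{q,\nu}(L,D,\Delta)$ defined by Assumption 2.

**Theorem 3.** *Every deterministic algorithm has the following worst-case query complexity on $\mathcal F_{q,\nu}(L,D,\Delta)$.*

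*(i) Let $D'=(\varepsilon^2/(L\nu))^{1/q}$. If $2\varepsilon/L\le D'\le D$ and $\varepsilon^2\le L\Delta/25$, then reaching an $\varepsilon$-OS point takes*
$$\Omega\big(L^{2-1/q}\nu^{-1/q}\Delta\,\varepsilon^{-3+2/q}\big)\text{ queries.}$$

*(ii) Let $D'=(\varepsilon/(2\nu))^{1/(q-1)}$. If $2\varepsilon/L\le D'\le D$ and $\varepsilon D'\le\Delta$, then reaching an $\varepsilon$-GS point takes*
$$\Omega\big(L^{3/2}\nu^{-\frac1{2(q-1)}}\Delta\,\varepsilon^{-\frac52+\frac1{2(q-1)}}\big)\text{ queries.}$$

*Proof.* Take $f_0\in\mathcal F(L/2,D',\Delta/2)$, with value function $\Phi^0$. Define
$$f(x,y)=f_0(x,y)-\beta\|y\|^2,\qquad\beta=\nu(D')^{q-2}.$$
One query to $f_0$ simulates one query to $f$.

In both cases, $D'\ge2\varepsilon/L$ gives $2\beta\le L/2$, so $f$ is $L$-smooth. Since $\|y\|\le D'$ on $\mathcal Y$, we have $0\le\Phi^0-\Phi\le\nu(D')^q\le\Delta/2$. The function $f(x,\cdot)$ is $2\beta$-strongly concave, so its maximizer $y^*$ satisfies
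$$\Phi(x)-f(x,y)\ge\beta\|y-y^*\|^2\ge\nu\|y-y^*\|^q.$$
Thus $f\in\mathcal F_{q,\nu}(L,D,\Delta)$.

For (i), let $x$ be $\varepsilon$-OS for $f$, and let $\hat x$ attain the minimum in $\Phi_{1/(2L)}(x)$. Then $\|x-\hat x\|\le\varepsilon/(2L)$. The vector $2L(x-\hat x)$ is a subgradient at $\hat x$ of the $(L/2)$-weakly convex function $\Phi$, extended by $+\infty$ outside $\mathcal X$. Since $0\le\Phi^0-\Phi\le\varepsilon^2/L$,
$$\Phi^0(x')\ge\Phi^0(\hat x)-\tfrac{\varepsilon^2}L-\varepsilon\|x'-\hat x\|-\tfrac L4\|x'-\hat x\|^2\quad\text{for all }x'\in\mathcal X.$$
Lemma 7 with $\ell=L/2$ gives $\|\nabla\Phi^0_{1/L}(\hat x)\|\le(2+\sqrt2)\varepsilon$. This envelope has an $L$-Lipschitz gradient, so $\|\nabla\Phi^0_{1/L}(x)\|\le4\varepsilon$. Hence $x$ is $4\varepsilon$-OS for $f_0$ as a member of $\mathcal F(L/2,D',\Delta/2)$. Since $16\varepsilon^2<2L\Delta/3$, the OS bound of [10] applies and gives $\Omega(L^2D'\Delta\varepsilon^{-3})$ queries.

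For (ii), the dual gradients of $f$ and $f_0$ differ by at most $2\beta D'=\varepsilon$. So an $\varepsilon$-GS point of $f$ is a $2\varepsilon$-GS point of $f_0$. The GS bound of [10] gives $\Omega(L^{3/2}(D')^{1/2}\Delta\varepsilon^{-5/2})$ queries. Substituting the values of $D'$ proves both claims. ∎

**Remark 3.** The conditions of Theorem 3 hold for all small $\varepsilon$ if $q>2$, or if $q=2$ and $\nu\le L/4$. With $\rho=L$, the leading OS term in Theorem 2 is therefore optimal in $L,\nu,\Delta$ and $\varepsilon$. The GS bound is optimal for $q=2$ and for general nonconvex-concave problems. For $2<q<\infty$, our upper and lower GS exponents differ.

## 4 Conclusions

We have given one parameter-free restarted single-loop algorithm that improves the three complexity bounds of [13]. It attains the optimal leading complexity for nonconvex-concave problems under both stationarity criteria. Its cost depends on the dual modulus at a single accuracy level, which it never has to estimate. Under dual growth of an unknown order $q\ge2$, this yields the optimal OS complexity $\Theta(\varepsilon^{-3+2/q})$ and the GS complexity $\mathcal O(\varepsilon^{-\min\{5/2,\,3-2/q\}})$. The exact GS exponent for $2<q<\infty$ remains open, as does the question of whether the restarts can be avoided.
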